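# Löwner's Operator for Hyperbolic Polynomials: Semismoothness with Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Sun proved that Löwner's operator over a Euclidean Jordan algebra is semismooth of the same order as the scalar function that generates it. We consider this operator for an arbitrary complete hyperbolic polynomial. For $0<\gamma\le1$, its global constant of $\gamma$-order semismoothness at a point is shown to be at most $C/\gamma$ times the largest such constant of the scalar function at the eigenvalues. The number $C$ is absolute, so it depends neither on the degree, nor on the dimension, nor on the eigenvalue gaps. In particular, the positive part operator, which is the metric projection in the Jordan case but not in general, is strongly semismooth. Spectral operators generated by Lipschitz symmetric mappings obey a related estimate, which does involve the smallest gap. For continuous scalar functions, semismoothness of any order $0<\gamma<1$ also passes back from the operator to the function. This converse can fail for $\gamma=1$.

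## 1 Introduction

This paper concerns vector valued functions built from the eigenvalues of a hyperbolic polynomial. A full account of these polynomials is given by Bauschke, Güler, Lewis and Sendov [3]. We recall only what is needed to define the functions.

Let $\mathbb V$ be a finite-dimensional real vector space and $p$ a homogeneous polynomial of degree $r$ on $\mathbb V$ with $p(e)=1$. It is *hyperbolic* with respect to $e$ if $z\mapsto p(ze-x)$ has only real roots for every $x\in\mathbb V$. These roots $\lambda_1(x)\ge\cdots\ge\lambda_r(x)$ are the *eigenvalues* of $x$, and $\mathcal K:=\{x:\lambda_r(x)\ge0\}$ is the *hyperbolicity cone*. Throughout, $p$ is assumed to be *complete*, meaning that $\lambda(x)=0$ only for $x=0$. This can always be arranged by passing to a quotient space. Then $\|x\|:=\|\lambda(x)\|$ is a Euclidean norm [3], and gradients are taken with respect to its inner product.

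Let $\sigma(x)=\{\mu_1>\cdots>\mu_{\bar r}\}$ be the set of distinct eigenvalues of $x$, and put $J_i:=\{j:\lambda_j(x)=\mu_i\}$ and $m_i:=|J_i|$. Let $\delta_i$ be the distance from $\mu_i$ to the rest of $\sigma(x)$, and $\delta(x):=\min_i\delta_i$. These distances are $\infty$ if $\bar r=1$.

The function $y\mapsto\sum_{j\in J_i}\lambda_j(y)$ is given by a contour integral and is analytic near $x$. Denote its gradient at $x$ by $b_i(x)$, and put $c_j(x):=b_i(x)/m_i$ for $j\in J_i$. *Löwner's operator* generated by $\phi:\mathbb R\to\mathbb R$ is

$$\phi_{\mathbb V}(x):=\sum_{i=1}^{\bar r}\phi(\mu_i)b_i(x)=\sum_{j=1}^r\phi(\lambda_j(x))c_j(x).$$

More generally, a mapping $g:\mathbb R^r\to\mathbb R^r$ is *symmetric* if it commutes with all permutation matrices, and its *spectral operator* is

$$g_{\mathbb V}(x):=\sum_{j=1}^r g_j(\lambda(x))c_j(x).$$

For example, let $p$ be the determinant of a Euclidean Jordan algebra. If $\phi=\Phi'$ is a polynomial, then both $\phi_{\mathbb V}$ and the usual Löwner operator equal the gradient of $\sum_j\Phi(\lambda_j(\cdot))$. By interpolation, the two operators agree for every $\phi$. In this case the $b_i(x)$ are the spectral idempotents of $x$. In general they need not even be linearly independent.

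For a locally Lipschitz mapping $F$ with Clarke generalized Jacobian $\partial F$, define

$$E_F(x,y):=\max_{W\in\partial F(y)}\|F(y)-F(x)-W(y-x)\|,\qquad S_\gamma(F;x):=\sup_{y\ne x}\frac{E_F(x,y)}{\|y-x\|^{1+\gamma}}.$$

We call $F$ *G-semismooth* at $x$ if $E_F(x,y)=o(\|y-x\|)$ as $y\to x$, and *semismooth* if it is also directionally differentiable at $x$. It is *$\gamma$-order semismooth* if moreover $E_F(x,y)=O(\|y-x\|^{1+\gamma})$. The case $\gamma=1$ is called *strong* semismoothness.

Sun and Sun [21, Theorem 17] proved that, over a Euclidean Jordan algebra, $\phi_{\mathbb V}$ is ($\gamma$-order) semismooth at $x$ exactly when $\phi$ is so at the eigenvalues of $x$. In particular, the projection onto a symmetric cone is strongly semismooth. For the earlier matrix results see [9, 19], for spectral mappings over Jordan algebras see Baes [1], and for spectral operators of matrices see Ding, Sun, Sun and Toh [11].

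The proof in [21] reduces the problem to symmetric matrices. A similar reduction works when a power of $p$ is the determinant of a definite matrix pencil. Such a representation need not exist [6], and according to a recent preprint [18] the cone $\mathcal K$ need not be spectrahedral. For general $p$, convexity of spectral functions is treated in [3] and regularity of eigenvalues in [20]. The gradient formula of [3] and the projection formula of [17] require $p$ to be isometric, which we do not assume.

Our main result, Theorem 7, states that for every complete hyperbolic polynomial, every locally Lipschitz $\phi$ and every $0<\gamma\le1$,

$$S_\gamma(\phi_{\mathbb V};x)\le\frac C\gamma\max_{\mu\in\sigma(x)}S_\gamma(\phi;\mu)\tag{1}$$

with an absolute constant $C$. Thus the Jordan structure can be dropped, and the estimate is uniform over all polynomials and all points. Theorem 10 is a companion result for spectral operators. Theorem 13 and Example 14 determine which of the converse implications of [21, Theorem 17] remain true.

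The Helton–Vinnikov theorem [14, 16] is a standard way of carrying eigenvalue inequalities from matrices to hyperbolic polynomials. It handles $e$ and two further vectors. Testing the semismoothness residual against a vector $w$ involves three further vectors, namely $x$, $y$ and $w$. We encode $w$ in the curvature of a parabola through $x$ and $y$. Along the parabola, a theorem of Hanselka [13] supplies a matrix model, whose norm we control by Wiener–Masani factorization [23].

The paper is arranged as follows. Section 2 collects the tools. Section 3 estimates a single cluster of eigenvalues and proves (1). Section 4 treats spectral operators and spectral functions, Section 5 treats the converse implications, and Section 6 lists some questions.

## 2 Basic Tools

The letter $C$ denotes absolute constants, which may change from line to line. We write $\mathbf i=\sqrt{-1}$, $\|\cdot\|_F$ for the Frobenius norm, and $\phi[a,b]$, $\phi[a,b,c]$ for divided differences.

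### 2.1 Analytic Families of Hermitian Matrices

Let $M(s)$ be an analytic curve of Hermitian matrices. Choose the basis so that $M(t)=\operatorname{diag}(\ell)$ with $\ell$ nonincreasing, and suppose that $\alpha_j=\alpha_l$ whenever $\ell_j=\ell_l$. Then $a(s):=\alpha^T\lambda(M(s))$ is analytic near $t$, and [15, Chapter II]

$$a'(t)=\sum_j\alpha_jM'_{jj}(t),\qquad a''(t)=\sum_j\alpha_jM''_{jj}(t)+\sum_{\ell_j\ne\ell_l}\frac{\alpha_j-\alpha_l}{\ell_j-\ell_l}|M'_{jl}(t)|^2.\tag{2}$$

Let $A=\operatorname{diag}(a_j)$ and $B$ be real symmetric, and let $\Phi$ be smooth near the $a_j$, with $\Phi'=\phi$. By the Daleckiĭ–Kreĭn formulas [5, Chapter V], the second and third derivatives of $\operatorname{tr}\Phi(A+sB)$ at $s=0$ are

$$\sum_{j,l}\phi[a_j,a_l]B_{jl}^2\qquad\text{and}\qquad2\sum_{j,k,l}\phi[a_j,a_k,a_l]B_{jk}B_{kl}B_{lj}.\tag{3}$$

**Theorem 1** ([13, Theorem 1]) *Let $f\in\mathbb R[s,z]$ be monic in $z$, with only real roots in $z$ for every real $s$. Then $f=\det(zI-A(s))$ for a symmetric matrix $A(s)$ with entries in $\mathbb R[s]$.*

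The next lemma replaces a matrix family by one whose norm is governed by its eigenvalues. Holomorphic similarities are used for a similar purpose in spectral interpolation [4]. Matrix factorization is used to construct determinantal representations in [12].

**Lemma 2** *Let $X(s)$ be a square matrix function, holomorphic near the disc $|s|\le\rho$ and Hermitian for real $s$. Suppose that for $|s|=\rho$ the squared moduli of its eigenvalues sum to at most $K^2$. Then there is a holomorphic $Z(s)$ on $|s|<\rho$, Hermitian for real $s$, with the same characteristic polynomial as $X(s)$ and with $\|Z(s)\|_F\le K$.*

**Proof.** Fix $\varepsilon>0$. Schur triangularization followed by diagonal scaling gives, at each point of the circle, an invertible $T$ with $\|TX(s)T^{-1}\|_F<K+\varepsilon$. By compactness, $T=T(s)$ can be chosen piecewise constant on the upper half circle. On the lower half, put $T(s):=(T(\bar s)^*)^{-1}$. The same bound holds there because $X(s)=X(\bar s)^*$.

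The weight $T^*T$ and its inverse are bounded. By the Wiener–Masani theorem [23], such a weight equals $G^*G$ almost everywhere on the circle, where $G$ and $G^{-1}$ are bounded and holomorphic in the disc. Thus $G=UT$ on the circle, with $U$ unitary.

The function $Y(s):=G(s)G(\bar s)^*$ and its inverse are bounded and holomorphic. The boundary values $U(s)U(\bar s)^*$ of $Y$ are unitary. Hence $Y$ and $Y^{-1}$ are contractions in the disc, so $Y$ is unitary there. For real $s$ it is also positive definite. Therefore $Y(s)=I$, and $G(s)$ is unitary, for real $s$.

It follows that $GXG^{-1}$ is Hermitian for real $s$. It is bounded and holomorphic, with Frobenius norm at most $K+\varepsilon$ on the circle and hence in the disc. Let $\varepsilon\to0$ and apply Montel's theorem. □

### 2.2 Hyperbolic Polynomials

By the Helton–Vinnikov theorem [14, 16], for any $y,k\in\mathbb V$ there are real symmetric matrices $A=\operatorname{diag}(\lambda(y))$ and $B$ with

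$$p(ze-y-sk)=\det(zI-A-sB),\qquad z,s\in\mathbb C.$$

We call $(A,B)$ a *model* of $(y,k)$. It satisfies $\|B\|_F=\|k\|$. By the Hoffman–Wielandt inequality, $\lambda$ is therefore $1$-Lipschitz.

Define $\mathcal D(y):\mathbb V\to\mathbb R^r$ by $(\mathcal D(y)k)_j:=\langle c_j(y),k\rangle$, so that $g_{\mathbb V}(y)=\mathcal D(y)^*g(\lambda(y))$. Call $\alpha\in\mathbb R^r$ *compatible* with $y$ if $\alpha_j=\alpha_l$ whenever $\lambda_j(y)=\lambda_l(y)$. Then $\alpha^T\lambda$ is analytic near $y$, with gradient $\mathcal D(y)^*\alpha$ at $y$. We denote its Hessian at $y$ by $\mathcal H(y,\alpha)$.

By (2), the vector $\mathcal D(y)k$ is obtained by averaging the diagonal of $B$ over groups of equal eigenvalues. Writing $\lambda_j=\lambda_j(y)$, we obtain

$$\|\mathcal D(y)k\|^2+\sum_{\lambda_j\ne\lambda_l}B_{jl}^2\le\|k\|^2,\qquad\langle\mathcal H(y,\alpha)k,k\rangle=\sum_{\lambda_j\ne\lambda_l}\frac{\alpha_j-\alpha_l}{\lambda_j-\lambda_l}B_{jl}^2.\tag{4}$$

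In particular $\|\mathcal D(y)\|\le1$. Also $\langle c_j(y),e\rangle=1$.

A vector compatible with $x$ is compatible with all nearby points. Hence, for $y$ near $x$,

$$g_{\mathbb V}(y)=\nabla\big(g(\lambda(x))^T\lambda\big)(y)+\mathcal D(y)^*\big(g(\lambda(y))-g(\lambda(x))\big).\tag{5}$$

This splitting into a smooth part and a remainder is the one used for matrices in [11].

If $f$ is a symmetric $C^1$ function, then $f(\lambda(y))-f(\lambda(x))=\nabla f(\lambda(x))^T(\lambda(y)-\lambda(x))+o(\|y-x\|)$, and $\nabla f(\lambda(x))$ is compatible with $x$. Therefore

$$\nabla(f\circ\lambda)=(\nabla f)_{\mathbb V}.\tag{6}$$

Let $\mathcal R$ be the set of points with the largest possible number of distinct eigenvalues. Its complement is the zero set of a nonzero polynomial, a subdiscriminant. On $\mathcal R$ the multiplicities are locally constant, so $\lambda$ is analytic there and $\lambda'=\mathcal D$.

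Finally, we divide the squared norm among the eigenvalues of a fixed $x$ with $\bar r\ge2$. Let $\vartheta_i(s)$ be the point of $[-\delta_i/2,\delta_i/2]$ nearest to $s-\mu_i$, and let $\Theta_i'=\vartheta_i$. The function $\sum_j\Theta_i(\lambda_j(\cdot))$ is analytic near $x$. Let $Q_i$ be its Hessian quadratic form at $x$. In a model of $(x,k)$, formula (3) gives

$$Q_i(k)=\sum_{j,l}\vartheta_i[\lambda_j(x),\lambda_l(x)]B_{jl}^2.$$

Each $\vartheta_i$ is nondecreasing, and $\sum_i\vartheta_i$ is $1$-Lipschitz. Consequently,

$$\sum_iQ_i(k)\le\|k\|^2,\qquad Q_i(k)\ge\sum_{j,l\in J_i}B_{jl}^2+\sum_{j\in J_i,\ l\notin J_i}\frac{\delta_i}{|\lambda_l(x)-\mu_i|}B_{jl}^2.\tag{7}$$

### 2.3 Semismoothness

The quantity $E_F(x,y)$ is upper semicontinuous in $y$ and subadditive in $F$. It is at most $2L\|y-x\|$ if $F$ is $L$-Lipschitz. We use three further facts.

**(S1)** Null sets can be ignored in the definition of $\partial F$ [22]. Hence, if $\|F(y)-F(x)-F'(y)(y-x)\|\le\beta(y)$ almost everywhere in an open set and $\beta$ is upper semicontinuous, then $E_F(x,y)\le\beta(y)$ throughout that set.

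**(S2)** If $G$ is $C^1$, then $\partial(F\circ G)(y)h\subseteq\partial F(G(y))G'(y)h$ [10, Section 2.6].

**(S3)** By (S2), the quotient $q(\tau):=(F(x+\tau h)-F(x))/\tau$ satisfies $\|q'(\tau)\|\le E_F(x,x+\tau h)/\tau^2$ for almost every $\tau>0$. In particular, the estimate $E_F(x,y)=O(\|y-x\|^{1+\gamma})$ with $\gamma>0$ implies directional differentiability at $x$.

## 3 Eigenvalues and Löwner's Operator

In the first two results we fix $x$ with $\bar r\ge2$, an index $i$, and vectors $u,w$ of norm at most one. Put

$$\nu_i:=\big(Q_i(u)+Q_i(w)\big)^{1/2},\qquad\text{so that}\qquad\sum_i\nu_i^2\le2.\tag{8}$$

The second relation will allow us to add estimates that belong to gaps of different sizes.

**Lemma 3** *Let $\xi_1,\xi_2\in\mathbb C$ satisfy $|\xi_1+\mathbf i\xi_2|\le\delta_i/8$ and $|\xi_1-\mathbf i\xi_2|\le\delta_i/8$. Then $z\mapsto p(ze-x-\xi_1u-\xi_2w)$ has $m_i$ roots in $|z-\mu_i|\le\delta_i/4$, and its other roots lie in $|z-\mu_i|\ge3\delta_i/4$. The $m_i$ roots $z_j$ satisfy*

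$$\sum_j|z_j-\mu_i|^2\le\delta_i^2\nu_i^2.$$

**Proof.** Replacing $x$ by $x-\mu_ie$, assume that $\mu_i=0$. Write $\delta=\delta_i$ and $\xi_1u+\xi_2w=k_1+\mathbf ik_2$ with $k_1,k_2\in\mathbb V$. Since $|\xi_1|^2+|\xi_2|^2\le(\delta/8)^2$, we have $\|k_1\|+\|k_2\|\le\delta/4$.

In a model $(A,B)$ of $(x+k_1,k_2)$, the roots are the eigenvalues of $A+\mathbf iB$. Each lies within $\|k_2\|$ of an eigenvalue of $A$, and so within $\delta/4$ of $\sigma(x)$. The first assertion follows by continuity from $\xi=0$.

The monic polynomial with the $m_i$ roots $z_j$ has coefficients holomorphic in $\xi$. Put $v(\xi):=\sum_j|z_j|^2$. On any complex line, $v$ is continuous, and outside a discrete set it is locally a sum of squared moduli of holomorphic functions. Hence it is subharmonic on that line.

Apply the maximum principle in each of the variables $\xi_1\pm\mathbf i\xi_2$. It then suffices to bound $v$ on the torus where both have modulus $\delta/8$. On this torus,

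$$\xi_1u+\xi_2w=\zeta k,\qquad|\zeta|=\delta/8,\qquad k=u\cos\theta+w\sin\theta\in\mathbb V.$$

Here $\|k\|\le\sqrt2$ and $Q_i(k)\le\nu_i^2$.

Now let $(A,B)$ be a model of $(x,k)$, and let $P$ be the orthogonal projection onto $\ker A$. Put $E:=\zeta B$ and $R:=(zI-A)^{-1}=P/z+R_1$. The function $R_1$ is holomorphic in $|z|<\delta$. The eigenvalues of

$$N:=\frac1{2\pi\mathbf i}\oint_{|z|=\delta/2}z(zI-A-E)^{-1}\,dz$$

are the $z_j$ together with zeros. Thus $v\le\|N\|_F^2$ by Schur's inequality.

On the circle, $R$ and $R_1$ have operator norm at most $2/\delta$, and $E$ has operator norm at most $\delta/4$. Moreover, $|z-\lambda_l(x)|\ge|\lambda_l(x)|/2\ge\delta/2$ for $l\notin J_i$. Hence (7) gives

$$\|PER\|_F\le\frac2\delta|\zeta|\nu_i,\qquad\|R_1EP\|_F\le\frac2\delta|\zeta|\nu_i.$$

Expand $(zI-A-E)^{-1}=\sum_{n\ge0}R(ER)^n$. The term $n=0$ contributes nothing to $N$. For $n\ge1$,

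$$R(ER)^n=R_1(ER_1)^n+\sum_{l=0}^n(R_1E)^l\,\frac Pz\,(ER)^{n-l}.$$

The first term is holomorphic inside the circle and contributes nothing. Each of the other $n+1$ terms contains a factor $PER$ or $R_1EP$, so its Frobenius norm is at most $(2/\delta)^2|\zeta|\nu_i2^{1-n}$. Therefore

$$\|N\|_F\le|\zeta|\nu_i\sum_{n\ge1}(n+1)2^{1-n}=6|\zeta|\nu_i\le\delta\nu_i.\qquad\square$$

The following proposition takes the place of [21, Lemma 26], which relies on the Peirce decomposition.

**Proposition 4** *Let $y=x+h$, where $h=tu$, $\|u\|=1$ and $0<t\le\delta_i/32$. Put $d:=\lambda(y)-\lambda(x)-\mathcal D(y)h$.*

*(i) We have $\|d_{J_i}\|\le C\nu_it^2/\delta_i$.*

*(ii) Let $\alpha\in\mathbb R^r$ vanish outside $J_i$, and suppose that $|\alpha_j-\alpha_l|\le L|\lambda_j(y)-\lambda_l(y)|$ for $j,l\in J_i$. Then*

$$|\langle\mathcal H(y,\alpha)h,w\rangle|\le\frac C{\delta_i}\big(\|\alpha\|\nu_it+L\nu_i^2t^2\big).$$

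**Proof.** Write $\delta=\delta_i$. For $\kappa\in\{0,\pm1/\delta\}$, consider the curve

$$y_\kappa(s):=x+s\big(u+\kappa(s-t)w\big),$$

which satisfies $y_\kappa(0)=x$ and $y_\kappa(t)=y$. Lemma 3 applies to $y_\kappa(s)$ for all complex $s$ with $|s|\le\delta/16$.

By Theorem 1, $p(ze-y_\kappa(s))=\det(zI-A(s))$ for a real symmetric matrix polynomial $A(s)$. The Riesz projection $P(s)$ of $A(s)$ for the circle $|z-\mu_i|=\delta/2$ is holomorphic near $|s|\le\delta/16$. It is an orthogonal projection for real $s$.

Let $U$ solve $U'=(P'P-PP')U$ with $U(0)=I$. Then $U$ is holomorphic and invertible, is unitary for real $s$, and satisfies $P(s)U(s)=U(s)P(0)$ [15, Sections II.4.2 and II.6.2]. Restrict $U^{-1}(A-\mu_iI)U$ to the range of $P(0)$. This gives an $m_i\times m_i$ holomorphic family, Hermitian for real $s$, with eigenvalues $z_j-\mu_i$.

By Lemmas 2 and 3, we may replace this family by $Z(s)$ with $\|Z(s)\|_F\le\delta\nu_i$. The matrix $Z(0)$ is Hermitian with zero spectrum, so $Z(0)=0$. By Schwarz's lemma, $M(s):=Z(s)/s$ satisfies $\|M(s)\|_F\le16\nu_i$. Cauchy's estimates then give

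$$\|M'(t)\|_F\le C\nu_i/\delta,\qquad\|M''(t)\|_F\le C\nu_i/\delta^2.\tag{9}$$

For $0<s<\delta/16$, the ordered eigenvalues of $M(s)$ are $(\lambda_j(y_\kappa(s))-\mu_i)/s$, $j\in J_i$. Given $\alpha$ that is supported in $J_i$ and compatible with $y$, put

$$\Psi(s,v):=\frac1s\sum_{j\in J_i}\alpha_j\big(\lambda_j(x+sv)-\mu_i\big),\qquad a_\kappa(s):=\Psi\big(s,u+\kappa(s-t)w\big).$$

The function $\Psi$ is analytic near $(t,u)$. Since $a_\kappa(s)=\alpha_{J_i}^T\lambda(M(s))$, formula (2) applies to $a_\kappa$.

(i) Direct differentiation gives $a_0'(t)=-\alpha^Td/t^2$, while (2) gives $|a_0'(t)|\le\|\alpha\|\,\|M'(t)\|_F$. The vector that equals $d$ on $J_i$ and zero elsewhere is compatible with $y$. Take it as $\alpha$ and use (9).

(ii) The hypothesis makes $\alpha$ compatible with $y$. The divided differences in (2) are now at most $Lt$ in modulus, so

$$|a_\kappa''(t)|\le\|\alpha\|\,\|M''(t)\|_F+Lt\|M'(t)\|_F^2\le C\big(\|\alpha\|\nu_i+Lt\nu_i^2\big)/\delta^2.$$

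On the other hand, $\partial_v\Psi(s,v)w=\langle\nabla(\alpha^T\lambda)(x+sv),w\rangle$. Hence

$$a_\kappa''(t)-a_{-\kappa}''(t)=4\kappa\,\partial_s\partial_v\Psi(t,u)w=4\kappa\langle\mathcal H(y,\alpha)u,w\rangle.$$

Take $\kappa=1/\delta$ and multiply by $t\delta/4$. □

We next need two estimates for which lines suffice. Comparing $g$ at $v$ and at a transposition of $v$ shows that an $L$-Lipschitz symmetric mapping satisfies

$$|g_j(v)-g_l(v)|\le L|v_j-v_l|.\tag{10}$$

**Proposition 5** *If $g$ is symmetric and $L$-Lipschitz, then $g_{\mathbb V}$ is $L$-Lipschitz. For almost every $y$ and every $h$, there is $W\in\partial g(\lambda(y))$ with*

$$g_{\mathbb V}'(y)h=\mathcal D(y)^*W\mathcal D(y)h+\mathcal H\big(y,g(\lambda(y))\big)h.\tag{11}$$

*In particular, $\phi_{\mathbb V}$ is $L$-Lipschitz whenever $\phi$ is.*

**Proof.** On $\mathcal R$ we have $g_{\mathbb V}=(\lambda')^*(g\circ\lambda)$, which is locally Lipschitz. At points of $\mathcal R$ where $g\circ\lambda$ is differentiable, (11) follows from the product rule and (S2).

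Put $\mathcal D=\mathcal D(y)$, $\mathcal H=\mathcal H(y,g(\lambda(y)))$ and $\mathcal P=\mathcal I-\mathcal D^*\mathcal D$, where $\mathcal I$ is the identity. By (4) and (10), $-L\mathcal P\preceq\mathcal H\preceq L\mathcal P$. Thus

$$|\langle g_{\mathbb V}'(y)h,w\rangle|\le L\big(\|\mathcal Dh\|\|\mathcal Dw\|+\|\mathcal P^{1/2}h\|\|\mathcal P^{1/2}w\|\big)\le L\|h\|\|w\|.$$

So $g_{\mathbb V}$ is locally $L$-Lipschitz on $\mathcal R$. By (5), it is continuous on $\mathbb V$. A segment with an endpoint in $\mathcal R$ has only finitely many points outside $\mathcal R$, so the Lipschitz inequality holds between its endpoints. Since $\mathcal R$ is dense, the inequality holds everywhere. □

**Lemma 6** *Let $\phi$ be $C^2$ and let $\mathcal O\subset\mathbb V$ be an open ball. Suppose that a set $U\subset\mathbb R$ contains the eigenvalues of all points of $\mathcal O$, and that $|\phi[a,b,c]|\le K$ for $a,b,c\in U$. Then $\phi_{\mathbb V}$ is $C^1$ on $\mathcal O$, and $E_{\phi_{\mathbb V}}(x,y)\le K\|y-x\|^2$ for $x,y\in\mathcal O$.*

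**Proof.** First let $\phi=\Phi'$ be a polynomial. By (6), $\phi_{\mathbb V}$ is the gradient of the polynomial $F=\sum_j\Phi(\lambda_j(\cdot))$. For $y\in\mathcal O$, a model of $(y,k)$ and (3) give

$$|F'''(y)[k,k,k]|\le2K\sum_{j,l,n}|B_{jl}B_{ln}B_{nj}|\le2K\|k\|^3.$$

By Banach's theorem [2], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $\phi_{\mathbb V}'$ is $2K$-Lipschitz on $\mathcal O$.

A general $\phi$ can be approximated by polynomials in $C^2$ on compact intervals. The second divided differences and the Löwner operators then converge uniformly on bounded sets. Therefore $\phi_{\mathbb V}$ is $C^1$ on $\mathcal O$ with a $2K$-Lipschitz derivative, and Taylor's formula finishes the proof. □

**Theorem 7** *There is an absolute constant $C$ with the following property. For every complete hyperbolic polynomial, every $x\in\mathbb V$, every $0<\gamma\le1$ and every locally Lipschitz $\phi:\mathbb R\to\mathbb R$, the operator $\phi_{\mathbb V}$ is locally Lipschitz and*

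$$S_\gamma(\phi_{\mathbb V};x)\le\frac C\gamma\max_{\mu\in\sigma(x)}S_\gamma(\phi;\mu).$$

**Proof.** Local Lipschitz continuity follows from Proposition 5 after truncating $\phi$. Put $\bar S:=(1+1/\gamma)\max_iS_\gamma(\phi;\mu_i)$, which we may assume finite. Fix $y=x+h$ with $t:=\|h\|>0$. We must show that $E_{\phi_{\mathbb V}}(x,y)\le C\bar St^{1+\gamma}$.

*Step 1: removing the kinks.* The quotient $q(s):=(\phi(s)-\phi(\mu_i))/(s-\mu_i)$ satisfies $|q'(s)|\le S_\gamma(\phi;\mu_i)|s-\mu_i|^{\gamma-1}$ almost everywhere. It therefore has one-sided limits $\beta_i^\pm$ at $\mu_i$. Since $\phi'=q+(s-\mu_i)q'$, we obtain

$$|\phi'(s)-\beta_i^\pm|\le\bar S|s-\mu_i|^\gamma\qquad\text{for almost every }s\text{ with }\pm(s-\mu_i)>0.\tag{12}$$

Put $\beta_i:=(\beta_i^++\beta_i^-)/2$ and $a_i:=(\beta_i^+-\beta_i^-)/2$. If $\bar r\ge2$, apply (12) at an eigenvalue nearest to $\mu_i$, and let $s\to\mu_i$ from each side. This gives

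$$|a_i|\le\bar S\delta_i^\gamma.\tag{13}$$

Define

$$\chi_i(s):=\max\big\{0,\min\{|s-\mu_i|,\ \delta_i/2-|s-\mu_i|\}\big\},\qquad\psi:=\phi-\sum_ia_i\chi_i.$$

The $\chi_i$ are $1$-Lipschitz, and at each point at most one of them is nonzero. We claim that

$$|\psi'(s)-\beta_i|\le9\bar S|s-\mu_i|^\gamma\qquad\text{for every }i\text{ and almost every }s.\tag{14}$$

For $|s-\mu_i|\le\delta_i/4$, this follows directly from (12). Otherwise $\delta_i\le4|s-\mu_i|$. If $s$ lies in the support of $\chi_k$, then also $\delta_k\le4|s-\mu_i|$. Now (12) and (13) give (14).

*Step 2: the function $\psi$.* Convolve $\psi$ with a fixed smooth even probability density, rescaled to have support in $[-t,t]$, and call the result $\tilde\psi$. By (14), for all $i$ and $s$,

$$|\tilde\psi'(s)-\beta_i|+t|\tilde\psi''(s)|+t^{-1}|\psi(s)-\tilde\psi(s)|\le C\bar S(|s-\mu_i|+t)^\gamma.\tag{15}$$

Let $U:=\sigma(x)+[-2t,2t]$, and let $\mathcal O$ be the open ball of radius $2t$ about $x$. Take $a\le b\le c$ in $U$, and choose $\mu_i$ within $2t$ of $a$.

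If $c-a\le t$, the bound on $\tilde\psi''$ gives $|\tilde\psi[a,b,c]|\le C\bar St^{\gamma-1}$. If $c-a>t$, then $\tilde\psi[a,b]$ and $\tilde\psi[b,c]$ are both within $C\bar S(c-a)^\gamma$ of $\beta_i$, and the same bound follows. By Lemma 6,

$$E_{\tilde\psi_{\mathbb V}}(x,y)\le C\bar St^{1+\gamma}.$$

The restriction of $\psi-\tilde\psi$ to $U$ has Lipschitz constant at most $C\bar St^\gamma$. For points at distance at most $t$, this follows from the derivative bounds in (14) and (15). For other pairs, it follows from the last term in (15).

Extend this restriction to $\mathbb R$ with the same Lipschitz constant. Its Löwner operator on $\mathcal O$ does not change. By Proposition 5, it contributes at most $C\bar St^{1+\gamma}$.

*Step 3: the kinks.* If $\bar r=1$, then $\chi_1(s)=|s-\mu_1|$, and $(\chi_1)_{\mathbb V}(x+\cdot)$ is positively homogeneous. It contributes zero by Euler's identity and (S1).

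Let $\bar r\ge2$ and $I:=\{i:\delta_i>32t\}$. By (13), the function $\sum_{i\notin I}a_i\chi_i$ has Lipschitz constant at most $32\bar St^\gamma$. Proposition 5 gives the required bound for it.

It remains to treat $\varphi:=\sum_{i\in I}a_i\chi_i$. By (S1), it suffices to bound the residual at points near $y$ where (11) holds. The strict inequalities defining $I$ persist at such a point, so we keep the notation $y,h,t$ for it.

Near $\lambda_j(y)$, we have $\varphi(s)=a_i|s-\mu_i|$ if $j\in J_i$ with $i\in I$, and $\varphi=0$ for all other $j$. Also $\varphi_{\mathbb V}(x)=0$. Let $\alpha^{(i)}$ have entries $|\lambda_j(y)-\mu_i|$ on $J_i$ and zero elsewhere.

The matrix $W$ in (11) is diagonal. Its entry at $j\in J_i$, $i\in I$, is $a_i\epsilon_j$, where $|\epsilon_j|\le1$ and $\epsilon_j(\lambda_j(y)-\mu_i)=\alpha_j^{(i)}$. Its other entries vanish. With $d$ as in Proposition 4, we obtain

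$$\varphi_{\mathbb V}(y)-\varphi_{\mathbb V}(x)-\varphi_{\mathbb V}'(y)h=\sum_{i\in I}a_i\Big(\sum_{j\in J_i}\epsilon_jd_jc_j(y)-\mathcal H(y,\alpha^{(i)})h\Big).$$

Take the inner product with a unit vector $w$, and apply Proposition 4 with $L=1$. The modulus of the result is at most

$$C\sum_{i\in I}\frac{|a_i|}{\delta_i}\Big(\nu_it^2\|(\mathcal D(y)w)_{J_i}\|+\|\alpha^{(i)}\|\nu_it+\nu_i^2t^2\Big).$$

By (13), $|a_i|/\delta_i\le\bar St^{\gamma-1}$ for $i\in I$. Furthermore, $\|\mathcal D(y)w\|\le1$ and $\sum_i\|\alpha^{(i)}\|^2\le t^2$. By (8) and the Cauchy–Schwarz inequality, the sum is at most $C\bar St^{1+\gamma}$. Adding the contributions completes the proof. □

**Remark 8** *Theorem 7 is sharp up to the factor $C/\gamma$. In a Euclidean Jordan algebra, let $c$ be the element of a Jordan frame of $x$ that belongs to $\lambda_j(x)$. Then $\|c\|=1$ and $\langle\phi_{\mathbb V}(x+sc),c\rangle=\phi(\lambda_j(x)+s)$. By (S2), $S_\gamma(\phi_{\mathbb V};x)\ge\max_jS_\gamma(\phi;\lambda_j(x))$.*

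Write $x_+$ for Löwner's operator generated by $s_+=\max(s,0)$. By (6), it is the gradient of $\frac12\|\lambda(x)_+\|^2$. Let $\delta_0(x)$ be the smallest modulus of a nonzero eigenvalue of $x$, with $\delta_0(0)=\infty$.

**Corollary 9** *For every complete hyperbolic polynomial, $x\mapsto x_+$ is nonexpansive and strongly semismooth, and its set of fixed points is $\mathcal K$. For all $x,y\in\mathbb V$ and every $W$ in its generalized Jacobian at $y$,*

$$\|y_+-x_+-W(y-x)\|\le C\,\frac{\|y-x\|^2}{\delta_0(x)}.$$

**Proof.** The scalar function satisfies $S_1((\cdot)_+;0)=0$ and $S_1((\cdot)_+;\mu)=1/|\mu|$ for $\mu\ne0$. Apply Proposition 5, Theorem 7 and (S3).

Formula (6), applied to $\frac12\|\lambda(x)\|^2$, gives $x=\sum_j\lambda_j(x)c_j(x)$. Hence $x_+=x$ on $\mathcal K$. Conversely, $\langle x_+-x,e\rangle=\sum_j(-\lambda_j(x))_+$ vanishes only on $\mathcal K$. □

In the Jordan case, $x_+$ is the metric projection onto $\mathcal K$, so Corollary 9 contains [21, Proposition 15]. In general the two operators differ. Indeed, Chen, Ma and Sun [8] showed that metric projections onto spectrahedral cones can have arbitrarily small orders of semismoothness.

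## 4 Differential Properties of Spectral Operators

We now allow $g_j$ to depend on all the eigenvalues. The constant is still independent of the degree and the dimension, but the smallest gap appears.

**Theorem 10** *There is an absolute constant $C$ such that, for every complete hyperbolic polynomial, every $L$-Lipschitz symmetric mapping $g$ and all $x,y\in\mathbb V$,*

$$E_{g_{\mathbb V}}(x,y)\le E_g(\lambda(x),\lambda(y))+CL\,\frac{\|y-x\|^2}{\delta(x)}.$$

*If $g$ is directionally differentiable at $\lambda(x)$, then $g_{\mathbb V}$ is directionally differentiable at $x$.*

**Proof.** Put $h=y-x$, $t=\|h\|$ and $\delta=\delta(x)$. If $t\ge\delta/32$, Proposition 5 gives $E_{g_{\mathbb V}}(x,y)\le2Lt\le64Lt^2/\delta$. So let $0\le t<\delta/32$. By (S1), we need only consider $y\ne x$ at which (11) holds.

Put $G:=\nabla(g(\lambda(x))^T\lambda)$ and $\alpha:=g(\lambda(y))-g(\lambda(x))$, and let $d$ be as in Proposition 4. By (5) and (11),

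$$\begin{aligned}g_{\mathbb V}(y)-g_{\mathbb V}(x)-g_{\mathbb V}'(y)h={}&\mathcal D(y)^*\big[\alpha-W(\lambda(y)-\lambda(x))\big]+\big[G(y)-G(x)-G'(y)h\big]\\&+\mathcal D(y)^*Wd-\mathcal H(y,\alpha)h.\end{aligned}$$

The first term has norm at most $E_g(\lambda(x),\lambda(y))$. If $\bar r=1$, the other three terms vanish. Indeed, $G$ is then constant, and along the open ray from $x$ through $y$ the function $\lambda$ is affine and $\mathcal D$ is constant.

Let $\bar r\ge2$. By (10), the values $g_j(\lambda(x))$ at consecutive distinct eigenvalues differ by at most $L$ times the distance between those eigenvalues. Hence there is a smooth $\phi$ with $|\phi''|\le CL/\delta$ that equals $g_j(\lambda(x))$ within $\delta/4$ of each $\lambda_j(x)$. On the open ball of radius $\delta/4$ about $x$ we have $G=\phi_{\mathbb V}$. Lemma 6 therefore bounds the second term by $CLt^2/\delta$.

Proposition 4(i) and (8) give $\|d\|\le Ct^2/\delta$, which bounds the third term in the same way.

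Finally, $\|\alpha\|\le Lt$. By (10), the restriction of $\alpha$ to each $J_i$ satisfies the hypothesis of Proposition 4(ii). Summing over $i$ and using (8), we get $|\langle\mathcal H(y,\alpha)h,w\rangle|\le CLt^2/\delta$ for every unit vector $w$. This proves the inequality.

For the last assertion, fix $h$. The functions $\tau\mapsto\mathcal D(x+\tau h)$ and $\tau\mapsto(\lambda(x+\tau h)-\lambda(x))/\tau$ are bounded and semialgebraic. They therefore have limits $\mathcal D_0$ and $\lambda'(x;h)$ as $\tau\downarrow0$. Since $g$ is Lipschitz, (5) gives

$$g_{\mathbb V}'(x;h)=\mathcal H\big(x,g(\lambda(x))\big)h+\mathcal D_0^*\,g'\big(\lambda(x);\lambda'(x;h)\big).\qquad\square$$

**Corollary 11** *Let $g$ be a symmetric mapping that is Lipschitz near $\lambda(x)$. Then $g_{\mathbb V}$ is Lipschitz near $x$. It inherits at $x$ each of the following properties of $g$ at $\lambda(x)$: directional differentiability, G-semismoothness, semismoothness, and $\gamma$-order semismoothness for $0<\gamma\le1$.*

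*In particular, $\nabla(f\circ\lambda)$ inherits these properties from $\nabla f$ whenever $f$ is a symmetric function whose gradient is Lipschitz near $\lambda(x)$.*

**Proof.** Multiply $g$ by a smooth permutation-invariant cutoff, supported near the permutations of $\lambda(x)$, to make it globally Lipschitz. Then apply Proposition 5, Theorem 10 and (6). □

**Remark 12** *Corollary 11 extends the sufficiency part of [21, Theorem 27] to every complete hyperbolic polynomial. It also includes the directional differentiability asked about in [21, Question 6].*

## 5 The Converse Implications

In a Jordan algebra, $\phi$ is recovered from $\phi_{\mathbb V}$ by pairing with an idempotent. In general, different eigenvalues can produce contributions that cancel. We separate them by differencing, as is customary for sums of ridge functions [7], and then use Marchaud's identity to lower the order of the differences.

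**Theorem 13** *Let $p$ be a complete hyperbolic polynomial, and let $\phi$ be continuous near $\sigma(x)$.*

*(i) $\phi_{\mathbb V}$ is Lipschitz near $x$ if and only if $\phi$ is Lipschitz near each $\mu_i$.*

*(ii) $\phi_{\mathbb V}$ is G-semismooth at $x$ if and only if $\phi$ is G-semismooth at each $\mu_i$.*

*(iii) For $0<\gamma<1$, $\phi_{\mathbb V}$ is $\gamma$-order semismooth at $x$ if and only if $\phi$ is so at each $\mu_i$.*

*(iv) $\phi_{\mathbb V}$ is (strongly) semismooth at $x$ if $\phi$ is so at each $\mu_i$. The converse holds when $b_1(x),\dots,b_{\bar r}(x)$ are linearly independent.*

**Proof.** "$\Longleftarrow$" Apply Corollary 11 with $g_j(v)=\phi(v_j)$. For this mapping, $E_g(v,v')^2\le\sum_jE_\phi(v_j,v_j')^2$.

"$\Longrightarrow$" For (iv), choose $w$ with $\langle b_i(x),w\rangle=1$ and $\langle b_k(x),w\rangle=0$ for $k\ne i$. Then $\phi(\mu_i+t)=\langle\phi_{\mathbb V}(x+te),w\rangle$, and (S2) applies.

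For the other parts, put $\phi_k(\tau):=\phi(\mu_k+\tau)-\phi(\mu_k)$. For small $s,t$,

$$F(s,t):=\langle\phi_{\mathbb V}(x+sx+te)-\phi_{\mathbb V}(x),e\rangle=\sum_km_k\phi_k(\mu_ks+t).$$

Fix $i$, and let $\varrho$ be a smooth probability density with small support. Then

$$\int F(s,\tau-\mu_is)\varrho(s)\,ds=m_i\phi_i(\tau)+\sum_{k\ne i}m_k\int\phi_k\big(\tau+(\mu_k-\mu_i)s\big)\varrho(s)\,ds.$$

The integrals on the right are smooth in $\tau$. If $F$ is Lipschitz near the origin, so is $\phi_i$. This proves (i).

We treat (ii) and (iii) together, putting $\gamma=0$ in case (ii). Call a function of $\rho$ *negligible* if, as $\rho\downarrow0$, it is $o(\rho)$ in case (ii) or $O(\rho^{1+\gamma})$ in case (iii). By (i), all $\phi_k$ are $L$-Lipschitz near $0$ for some $L$. For $1/2\le\theta<1$, put

$$\psi_k(\tau):=\frac{\phi_k(\theta\tau)-\theta\phi_k(\tau)}{1-\theta},\qquad\text{so that}\qquad|\psi_k(\tau)|\le2L|\tau|.$$

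Integrating the inequality in (S3) over $[\theta,1]$ shows that

$$\sum_km_k\psi_k(\mu_ks+t)=\frac{F(\theta s,\theta t)-\theta F(s,t)}{1-\theta}\tag{16}$$

is negligible on $|s|,|t|\le\rho$, uniformly in $\theta$.

Let $\Delta_\eta=T_\eta-1$, where $T_\eta$ is translation by $\eta$. Let $\omega_n(\rho)$ be the supremum of $|\Delta_\eta^n\psi_i(\tau)|$ over $|\tau|,|\eta|\le\rho$ and over $\theta$.

For each $k\ne i$, apply to (16) the difference with step $\eta(1,-\mu_k)/(\mu_i-\mu_k)$ in $(s,t)$. It removes the $k$th term and acts as $\Delta_\eta$ on the $i$th. Apply two further differences with step $(0,\eta)$. We conclude that $\omega_{\bar r+1}$ is negligible.

Marchaud's identity states that $\Delta_{2\eta}^n-2^n\Delta_\eta^n=\pi_n(T_\eta)\Delta_\eta^{n+1}$, where $\pi_n(T)=((T+1)^n-2^n)/(T-1)$. Hence, for a constant $K_n$,

$$\omega_n(\rho)\le2^{-n}\omega_n(2\rho)+K_n\,\omega_{n+1}(n\rho).$$

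For $n\ge2$ we have $2^{1+\gamma-n}<1$. Divide by $\rho^{1+\gamma}$ and iterate up to a fixed small radius. This shows that $\omega_n$ is negligible whenever $\omega_{n+1}$ is. Thus $\omega_2$ is negligible.

We now consider $\tau>0$, the other side being similar. The function $\psi_i(\tau)-\tau\psi_i(\rho)/\rho$ vanishes at $0$ and $\rho$. Take a second difference centered at a point of $[0,\rho]$ where its modulus is largest, with a step that reaches the nearer endpoint. This shows that the modulus is at most $\omega_2(\rho)$. So $q(\tau):=\psi_i(\tau)/\tau$ satisfies

$$|q(\tau)-q(\rho)|\le2\omega_2(\rho)/\rho\qquad\text{for }\rho/2\le\tau\le\rho.$$

Next, with $f(\tau):=\phi_i(\tau)/\tau$ we have $q(\tau)=\theta(f(\theta\tau)-f(\tau))/(1-\theta)$ and $|f|\le L$. Therefore, for all small $0<a<b$,

$$\Big|\int_a^bq(\tau)\,\frac{d\tau}\tau\Big|\le\frac{2L\theta\log(1/\theta)}{1-\theta}\le2L.$$

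Averaging over $[2^{-n}\rho,\rho]$ with respect to $d\tau/\tau$ gives

$$|q(\rho)|\le\frac{2L}{n\log2}+2\sum_{k=0}^{n-1}\frac{\omega_2(2^{-k}\rho)}{2^{-k}\rho}.$$

In case (iii), let $n\to\infty$. In case (ii), let first $\rho\to0$ and then $n\to\infty$. In both cases $\psi_i(\rho)$ is negligible, uniformly in $\theta$.

As $\theta\uparrow1$, $\psi_i(\tau)$ tends to $\phi_i(\tau)-\tau\phi_i'(\tau)$ at every point of differentiability. Facts (S1) and (S3) finish the proof. □

Spectral idempotents are linearly independent, so Theorem 13 contains [21, Theorem 17]. The next example shows that the extra hypothesis in (iv) cannot be dropped from either of its two assertions.

**Example 14** Let $\mathbb V=\mathbb R^2$, $\ell_k(s,t)=t+ks$, $p=\ell_0\ell_1\cdots\ell_4$, $e=(0,1)$ and $x=(1,0)$. The eigenvalues of $x$ are $0,1,\dots,4$. Put $\epsilon_k=(-1)^k\binom4k$, so that $\sum_k\epsilon_k\pi(k)=0$ for every polynomial $\pi$ of degree at most three.

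Given a function $\psi$ with $\psi(0)=0$, define $\phi(k+\tau):=\epsilon_k\psi(\tau)$ for small $\tau$. Then, for small $h$,

$$\langle\phi_{\mathbb V}(x+h),w\rangle=\sum_k\epsilon_k\psi(\ell_k(h))\ell_k(w).$$

(a) Take $\psi(\tau)=\tau^2\log|\tau|$. Its residual at $0$ is $-\tau^2\log|\tau|-\tau^2$, so $\phi$ is not strongly semismooth at any eigenvalue. However, $\sum_k\epsilon_k\ell_k(h)^2\ell_k(w)=0$. Hence $\phi_{\mathbb V}(x+h)$ is $C^1$ and positively homogeneous of degree two in $h$. By Euler's identity, $\phi_{\mathbb V}$ is strongly semismooth at $x$.

(b) Take $\psi(\tau)=\tau\varsigma(|\tau|)$, where $\varsigma(\tau)=\sin\log\log(1/\tau)$. This function is Lipschitz near $0$ and G-semismooth at $0$, but it has no directional derivative there. For every $c>0$, we have $\varsigma(c\tau)-\varsigma(\tau)\to0$ as $\tau\downarrow0$. Since $\sum_k\epsilon_k\ell_k(h)\ell_k(w)=0$, all directional derivatives of $\phi_{\mathbb V}$ at $x$ exist and vanish. By Theorem 13(ii), $\phi_{\mathbb V}$ is semismooth at $x$, although $\phi$ is not semismooth at any eigenvalue.

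## 6 Conclusions

Hyperbolicity alone is enough for Löwner's operator to inherit semismoothness. For each order $0<\gamma\le1$, one constant serves for all complete hyperbolic polynomials and all points. The converse holds for $0<\gamma<1$ and can fail at $\gamma=1$. Our methods leave the following questions open.

**Question 1.** What is the best constant in Theorem 7? Can it be taken equal to one when $\gamma=1$?

**Question 2.** Is there a version of Theorem 10 that is free of both the degree and the eigenvalue gaps, with $S_\gamma(g;\lambda(x))$ on the right-hand side?

**Question 3.** Given $x,h,w\in\mathbb V$, are there Hermitian $r\times r$ matrices $A,B,W$ with $\|W\|_F\le C\|w\|$ such that $p(ze-x-sh-\varepsilon w)$ and $\det(zI-A-sB-\varepsilon W)$ agree to first order in $\varepsilon$ for all $z$ and $s$?
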